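# Exact simulation and Bayesian inference of periodic multiscale diffusions at a cost independent of the scale parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider diffusions in $\mathbb R^d$ with additive isotropic noise, whose drift is the sum of a slow field of at most linear growth and a centred periodic field of period $\varepsilon$ and amplitude $1/\varepsilon$. The main example is overdamped Langevin dynamics in a separable two-scale potential. We prove that the solution at finitely many times in a bounded interval can be sampled exactly, with an expected number of real-arithmetic operations and coefficient evaluations that is bounded independently of $\varepsilon$. The algorithm uses only $\varepsilon$, a bound on the coefficients and their point values. It solves no cell problem. Consequently, for a fixed data set and a compact parameter set, the posterior of the multiscale Langevin model can be sampled exactly at an expected cost independent of $\varepsilon$. Without the centring condition, at least of order $\varepsilon^{-2}$ evaluations are necessary in the worst case.

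**AMS subject classifications.** 65C30, 65C05, 62F15, 60J60, 35B27.

**Keywords.** Multiscale diffusions, exact simulation, Bayesian inference, modelling error, Bernoulli factory, regeneration.

## 1 Introduction

If the drift of a stochastic differential equation (SDE) oscillates on a length scale $\varepsilon$, standard integrators need time steps of order $\varepsilon^2$. The homogenized equation is cheap to simulate, but it is a different model, and fitting it to multiscale data can give wrong answers [2, 22]. Abdulle, Garegnani and Pavliotis [1] study this trade-off in Bayesian inference. They compare the two posteriors as $\varepsilon\to0$ and propose to sample them by pseudo-marginal methods [5]. For fixed $\varepsilon$, they suggest estimating the modelling error iteratively, following [15].

We show that in the periodic case the modelling error can be removed altogether, at a cost that stays bounded as $\varepsilon\to0$. Our results hold in every dimension.

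- Suppose that the slow drift grows at most linearly and the fast drift is periodic and centred, as periodic gradients always are. Then $N$ values of the solution on $[0,T]$, started at $x$, can be sampled exactly at expected cost $C(N+|x|^2)$, with $C$ independent of $\varepsilon\in(0,1]$ (Theorem 1).
- Consider the Langevin model of [1] under these conditions, with a compact parameter set and fixed data, observed exactly or with noise of bounded density. Exact posterior samples and positive unbiased likelihood estimators are available at expected cost independent of $\varepsilon$ (Theorem 2).
- If centring is dropped, even approximate sampling requires $c\,\varepsilon^{-2}$ evaluations of the drift in the worst case (Theorem 3).

Two lines of earlier work are closest. The first is the numerical analysis of multiscale SDEs. Heterogeneous multiscale methods [17] and spectral methods [3] approximate the limiting equation, and so retain the homogenization error. Uniformly accurate schemes are known for systems driven by a fast Ornstein–Uhlenbeck process [13, 14], and they have a discretization error. The second is exact simulation, developed by Beskos and Roberts [10] and extended to general multivariate diffusions by Blanchet and Zhang [12] and by Blanchet, Jin and Liu [11]. We claim no novelty for exact simulation at fixed $\varepsilon$. The cost of such methods depends on the size of the coefficients: for a two-scale potential, the method of [10] uses of order $\varepsilon^{-2}$ points per unit time. To our knowledge, no exact sampler with cost uniform in $\varepsilon$ was known for this class of equations.

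The main step is an unbiased estimator of the heat kernel of the periodic diffusion, and of its gradient, whose cost is bounded *uniformly in time*. Every realization of the estimator obeys Gaussian bounds of the kind known for the kernel itself from the theories of Aronson [6] and Avellaneda and Lin [7]. We then add the slow drift by a perturbation series, and turn the resulting signed estimators into exact samples by a subcritical branching recursion. Borrowed tools are credited where they are used.

These are results on complexity. The constants are large and deteriorate quickly with the dimension and the size of the coefficients, and we make no claim of practical efficiency. The algorithm samples the law of the solution, not the solution driven by a prescribed Brownian path.

Section 2 fixes the setting. Section 3 constructs the density estimator and Section 4 the sampler. Section 5 treats the posterior, and Section 6 proves the lower bound.

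## 2 Problem statement

Let $\varepsilon\in(0,1]$ and $V_0,V_1\colon\mathbb R^d\to\mathbb R$, with $V_1$ periodic with respect to $\mathbb Z^d$. The model of [1] is

$$
\mathrm dx^\varepsilon(t)=-\alpha\nabla V_0(x^\varepsilon(t))\,\mathrm dt-\frac1\varepsilon\nabla V_1\Big(\frac{x^\varepsilon(t)}\varepsilon\Big)\mathrm dt+\sqrt{2\sigma}\,\mathrm dW(t),\qquad x^\varepsilon(0)=x_0. \tag{1}
$$

The parameter is $\vartheta=(\alpha,\sigma)\in\Theta$, and the data are $y_k=x^\varepsilon(t_k)+\eta_k$, where $0<t_1<\dots<t_N\le T$. Given a prior $\mu_{\rm pr}$, we wish to sample from

$$
\mu^\varepsilon(\mathrm d\vartheta\mid\mathbf y)\propto p^\varepsilon(\mathbf y\mid\vartheta)\,\mu_{\rm pr}(\mathrm d\vartheta), \tag{2}
$$

where $p^\varepsilon(\mathbf y\mid\vartheta)$ is the likelihood under (1).

We work with the more general equation

$$
\mathrm dX^\varepsilon(t)=b(X^\varepsilon(t))\,\mathrm dt+\frac1\varepsilon f\Big(\frac{X^\varepsilon(t)}\varepsilon\Big)\mathrm dt+\sqrt2\,\mathrm dW(t),\qquad X^\varepsilon(0)=x, \tag{3}
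$$

and with the associated fast process

$$
\mathrm dY(t)=f(Y(t))\,\mathrm dt+\sqrt2\,\mathrm dW(t). \tag{4}
$$

**Assumption 1.** The fields $b$ and $f$ are locally Lipschitz, $f$ is $\mathbb Z^d$-periodic, and $|b(x)|\le\Lambda(1+|x|)$ and $|f(x)|\le\Lambda$ for a known $\Lambda$. Moreover, $f$ is centred: $\bar f:=\int f\,\mathrm d\pi=0$, where $\pi$ is the invariant probability measure of (4) on the torus.

Centring is the usual condition for homogenization [9]. The process $x^\varepsilon(t/\sigma)$ solves (3) with $b=-(\alpha/\sigma)\nabla V_0$ and $f=-\nabla V_1/\sigma$. In that case $\pi\propto e^{-V_1/\sigma}$, so $f$ is centred. Divergence-free fields of mean zero are centred as well. Lipschitz constants never enter our bounds, so $b$ may itself depend on $\varepsilon$.

We count cost in the real-number model. One unit is charged for an arithmetic operation, a comparison, an integer part, an elementary function, a uniform random variable, or an evaluation of $b$ or $f$ at one point. An algorithm may store finitely many constants depending on $d$, $\Lambda$ and $T$. It has no other information on $b$ and $f$.

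We take $T\ge1$. The positive constants $C$ and $c$ may vary between occurrences and, unless stated otherwise, depend only on $d$, $\Lambda$ and $T$. Transition densities are taken in their continuous versions, and that of (3) is $p^\varepsilon_t(x,y)$. We write $g_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}$.

## 3 Estimation of the transition density

### 3.1 Bounded unbiased estimators

**Definition 1.** Let $u$ be a real or complex quantity depending on $b$, $f$ and some inputs, such as $\varepsilon,t,x,y$. Let $M>0$ be a function of the inputs. We write $u\in\mathcal E(M)$ if an algorithm of expected cost at most $C$ returns $\hat u$ with $\mathbb E\hat u=u$ and $|\hat u|\le CM$ almost surely.

If $u_i\in\mathcal E(M_i)$, independent runs give $u_1+u_2\in\mathcal E(M_1+M_2)$ and $u_1u_2\in\mathcal E(M_1M_2)$. If $\varrho$ is a probability density that can be sampled and evaluated at bounded cost, importance sampling gives

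$$
u(z)\in\mathcal E(M\varrho(z))\quad\Longrightarrow\quad\int u(z)\,\mathrm dz\in\mathcal E(M). \tag{5}
$$

Every call to a subroutine uses fresh randomness, so expected costs add as in Wald's identity.

We use the linear Bernoulli factory of Nacu and Peres [19], in the form due to Huber [18]. Let $L>1$ and $\delta\in(0,1/2]$. Given independent coins of unknown parameter $u\le(1-\delta)/L$, the factory produces a coin of parameter $Lu$. It uses at most $10L/\delta$ tosses on average and a bounded number of operations per toss.

**Lemma 1.** *Let $M$ be computable at bounded cost.*

*(i) Suppose that a real $u$ has an unbiased estimator $\hat u\in[-M,M]$ of bounded expected cost, and that $u\ge\delta M$ for a known $\delta\in(0,1/2]$. Then a coin of parameter $u/M$ can be generated at expected cost $C/\delta$.*

*(ii) If $u\in\mathcal E(M)$ and $|u|\ge cM$, then $1/u\in\mathcal E(1/M)$.*

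*Proof.* (i) A coin of random parameter $(1-\hat u/M)/2$ has mean $(1-u/M)/2\le(1-\delta)/2$. Double its parameter with the factory and exchange heads and tails.

(ii) For suitable constants $C$ and $\delta$, the number $v=|u|^2/(CM)^2$ lies in $[\delta,1]$ and has an unbiased estimator in $[-1,1]$. As in (i), we obtain a coin of parameter $(1-v)/2$. The factory turns it into a coin of parameter $v'=(1-v)/(1-\delta/2)\le1-\delta/2$. Draw $j\ge0$ with probability $(\delta/2)(1-\delta/2)^j$ and toss $j$ such coins. Return $2/\delta$ if all are heads, and $0$ otherwise. The mean is $\sum_j(1-v)^j=1/v$, so $1/v\in\mathcal E(1)$. Finally, $1/u=\bar u/(v(CM)^2)$. □

### 3.2 Perturbation of the drift

The property of a transition density $q$ that we propagate is

$$
q_t(x,y)\in\mathcal E\big(g_{at}(y-x)\big),\qquad\nabla_xq_t(x,y)\in\mathcal E\big(t^{-1/2}g_{at}(y-x)\big). \tag{6}
$$

The next lemma is a randomized parametrix expansion as in [4, 8], around a kernel that is itself only available through estimators.

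**Lemma 2.** *Let $b_0$ be bounded and Lipschitz, and let $b$ be locally Lipschitz. Let $q$ and $p$ be the transition densities of the diffusions with noise $\sqrt2\,\mathrm dW$ and drifts $b_0$ and $b_0+b$. Suppose that $q$ satisfies (6) for $t\le2$.*

*(i) If $|b|\le\Lambda$, then for $t\le2$ the density $p$ satisfies (6), and $|p_t-q_t|(x,y)\le C\sqrt t\,g_{at}(y-x)$.*

*(ii) If $|b(x)|\le\Lambda(1+|x|)$, there is $\beta_0\in(0,1]$ such that, whenever $\beta:=\sqrt t\,(1+\min\{|x|,|y|\})\le\beta_0$,*

$$
p_t(x,y)\in\mathcal E(g_{2at}(y-x)),\qquad|p_t-q_t|(x,y)\le C\beta\,g_{2at}(y-x).
$$

*The constants depend on $b_0$ only through $a$ and the constants in (6).*

*Proof.* Let $p^{(0)}=q$ and, with $z_0=x$ and $z_{n+1}=y$, let

$$
p^{(n)}_t(x,y)=\int_{s_0+\dots+s_n=t}\int_{\mathbb R^{nd}}q_{s_0}(x,z_1)\prod_{i=1}^nb(z_i)\cdot\nabla_{z_i}q_{s_i}(z_i,z_{i+1})\,\mathrm dz\,\mathrm ds_1\cdots\mathrm ds_n. \tag{7}
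$$

We first estimate these terms and then show that they sum to $p$.

Let $\iota\in\{0,1\}$ be the number of derivatives taken in $x$. Draw the times from the Dirichlet density proportional to $s_0^{-\iota/2}\prod_{i\ge1}s_i^{-1/2}$, which is done by normalizing sums of squared Gaussians. Its normalizing constant is

$$
t^{(n-\iota)/2}\,\Gamma(1-\iota/2)\,\Gamma(1/2)^n/\Gamma(1+(n-\iota)/2).
$$

In case (i), draw $z$ from the Gaussian bridge density $\prod_{i=0}^ng_{as_i}(z_{i+1}-z_i)/g_{at}(y-x)$. Replace each kernel in (7) by an independent estimator and divide by the sampling densities. At expected cost $C(n+1)$ we obtain an unbiased estimator of $\nabla_x^\iota p^{(n)}_t(x,y)$ bounded by

$$
\frac{C^{n+1}t^{(n-\iota)/2}}{\Gamma(1+(n-\iota)/2)}\,g_{at}(y-x). \tag{8}
$$

In case (ii), take $\iota=0$ and use the bridge with $2a$ in place of $a$. Put $E=\sum_{i=0}^n|z_{i+1}-z_i|^2/s_i$. The Cauchy–Schwarz inequality gives $|z_i|\le\min\{|x|,|y|\}+\sqrt{tE}$. Moreover,

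$$
\prod_{i=0}^n\frac{g_{as_i}}{g_{2as_i}}(z_{i+1}-z_i)=2^{(n+1)d/2}e^{-E/(8a)},\qquad E^{n/2}e^{-E/(8a)}\le(8a)^{n/2}\,\Gamma(1+n/2).
$$

The estimator of $p_t^{(n)}(x,y)$ is therefore bounded by

$$
C^{n+1}\Big(\frac{\beta^n}{\Gamma(1+n/2)}+t^n\Big)g_{2at}(y-x). \tag{9}
$$

Now draw $n$ with probability $2^{-n-1}$ and multiply the estimator by $2^{n+1}$. Since $t\le\beta^2$, the bounds (8) and (9) give all the assertions for $\sum_np^{(n)}$, provided $\beta_0$ is small.

It remains to identify the sum. Let $P_t$ and $Q_t$ be the semigroups of $p$ and $q$, and let $X$ be the process with density $p$. For continuous $\varphi$ of polynomial growth, Itô's formula applied to $Q_{t-s}\varphi(X(s))$ yields

$$
P_t\varphi=Q_t\varphi+\int_0^tP_s(b\cdot\nabla Q_{t-s}\varphi)\,\mathrm ds .
$$

Iterate this identity, starting from $|\varphi|\le1$. The $n$-th remainder is (7), with $p_{s_0}$ in place of $q_{s_0}$, integrated against $\varphi(y)$. In case (i) it tends to zero by the Dirichlet integral above. In case (ii), the argument for (9), started at $z_1$, bounds it by

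$$
C^n\Big(\frac{t^{n/2}\sup_{s\le t}\mathbb E(1+|X(s)|)^n}{\Gamma(1+n/2)}+t^n\Big).
$$

Gronwall's lemma gives $\mathbb E(1+|X(s)|)^n\le C^n\big((1+|x|+\|b_0\|_\infty)^n+\Gamma(1+n/2)\big)$, with $C$ independent of $b_0$. Hence the remainder tends to zero for all $x$ when $t\le t_0$, where $t_0$ does not depend on $b_0$. We take $\beta_0^2\le t_0$. The terms of the series are continuous, and (8) and (9) give locally uniform convergence, including that of the gradients in case (i). The sum is thus $p$. □

### 3.3 Regeneration of the fast process

From now on, $q_t$ and $Q_t$ are the transition density and semigroup of (4). Apply Lemma 2(i) with $b_0=0$ and with $f$ in place of $b$. It shows that $q$ satisfies (6) with $a=2$ for $t\le2$. It also shows that $q_t(x,y)\ge ct^{-d/2}$ when $|y-x|\le\sqrt t$ and $t\le c$.

We extend the lower bound by the usual chaining argument. Let $|y-x|\le R\sqrt t$ and split $t$ into $j\ge9R^2$ sufficiently short equal steps. In the Chapman–Kolmogorov integral, restrict the intermediate points to balls of radius $\frac13\sqrt{t/j}$ around equally spaced points of the segment $[x,y]$. Consecutive points are then within distance $\sqrt{t/j}$. For all $R,S>0$ this gives

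$$
q_t(x,y)\ge c_{R,S}\,t^{-d/2},\qquad|y-x|\le R\sqrt t,\quad t\le S. \tag{10}
$$

Next we use the splitting construction for Markov additive processes [20]. Let $D=[0,1)^d$ and let $\lfloor x\rfloor$ be the coordinatewise integer part. Let $\nu$ be the law on $\mathbb Z^d$ whose independent coordinates equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. By (10), there is a constant $\theta\in(0,1/2]$ such that

$$
r(x,y):=q_1(x,y)-\theta\,\nu(\lfloor y\rfloor-\lfloor x\rfloor)\ge\tfrac12q_1(x,y). \tag{11}
$$

The kernel $r$ has mass $1-\theta$, commutes with integer translations, and satisfies $r(x,y)\in\mathcal E(g_2(y-x))$.

The chain $Y(0),Y(1),\dots$ can be realized as follows. Each step is *marked*, independently, with probability $\theta$. A marked step changes the cell by a sample from $\nu$ and chooses a uniform position in the new cell. An unmarked step uses the kernel $r/(1-\theta)$. For $Y(0)$ uniform on $D$, let $\tau\ge1$ be the first marked step and let $\xi=\lfloor Y(\tau)\rfloor$.

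On the torus, (11) is a Doeblin condition, so $\|Q_t(f-\bar f)\|_\infty\le Ce^{-ct}$. By the gradient bound in (6) for $t\le1$ and the semigroup property, the corrector $\chi=\int_0^\infty Q_t(f-\bar f)\,\mathrm dt$ satisfies $|\chi|+|\nabla\chi|\le C$. It is periodic, solves $-(\Delta+f\cdot\nabla)\chi=f-\bar f$, and is $C^2$ by elliptic regularity. Itô's formula gives, whether or not $f$ is centred,

$$
X^\varepsilon(t)-x=\frac{\bar ft}\varepsilon+\int_0^t\Big(I+\nabla\chi\Big(\frac{X^\varepsilon}\varepsilon\Big)\Big)\big(b(X^\varepsilon)\,\mathrm ds+\sqrt2\,\mathrm dW\big)+\varepsilon\chi\Big(\frac x\varepsilon\Big)-\varepsilon\chi\Big(\frac{X^\varepsilon(t)}\varepsilon\Big). \tag{12}
$$

**Lemma 3.** *Under Assumption 1, we have $\mathbb E\xi=0$ and*

$$
\mathbb E\sup_{t\le T}(1+|X^\varepsilon(t)|)^2\le C(1+|x|)^2. \tag{13}
$$

*Moreover, (10) holds for all $t>0$, with a constant $c_R$ independent of $S$.*

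*Proof.* The bound (13) follows from (12) with $\bar f=0$, Doob's inequality and Gronwall's lemma.

Taking $\varepsilon=1$ and $b=0$ in (12) shows that $Y+\chi(Y)$ is a martingale and that $\mathbb E|Y(t)-Y(0)|^2\le C(1+t)$ for all $t$. At integer times it remains a martingale when the past marks are added to the filtration. Its increments have bounded conditional moments and $\mathbb E\tau=1/\theta$, so optional stopping applies at $\tau$. Both $Y(0)$ and $Y(\tau)-\xi$ are uniform on $D$, and therefore $\mathbb E\xi=0$.

For the lower bound, write $t=t'+n$ with $t'\in[1,2)$. By (10) we may assume that the integer $n$ is large, depending on $R$. Run $Y$ from $x$ until time $t'$ and then make $n$ split steps. Invariance under integer translations gives $Y(t)=U+\ell_1+\dots+\ell_J$. Here $J$ is the number of marks, and the $\ell_i$ are independent samples from $\nu$, independent of $U$ and the marks. In particular $\mathbb E|U-x|^2\le Cn$. Hence, for a large constant $L$, the event

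$$
\{\text{the last step is marked},\ J\ge\theta n/2,\ |\lfloor U\rfloor-x|\le L\sqrt n\}
$$

has probability at least $\theta/2$. On this event the position of $Y(t)$ within its cell is conditionally uniform. The de Moivre–Laplace local limit theorem gives $\nu^{*j}(m)\ge c_Rn^{-d/2}$ for $\theta n/2\le j\le n$ and $|m|\le(L+2R+\sqrt d)\sqrt n$. Taking $m=\lfloor y\rfloor-\lfloor U\rfloor$ proves the claim. □

### 3.4 Long times

Fix $x,v\in D$ and $t'\in[1,2)$. Let $\phi$ be one of the functions $1_D$, $q_{t'}(x,\cdot)$ and $\partial_{x_i}q_{t'}(x,\cdot)$. In each case $\phi(z)\in\mathcal E(g_5(z))$. Write $(\phi r)(y)=\int\phi(z)r(z,y)\,\mathrm dz$. For $m\in\mathbb Z^d$ and $j\ge0$, define

$$
\mathsf a_\phi(m,j)=\theta\int(\phi r^{j-1})(z)\,\nu(m-\lfloor z\rfloor)\,\mathrm dz,\qquad\mathsf h_\phi(m,j)=(\phi r^j)(m+v), \tag{14}
$$

with $\mathsf a_\phi(m,0)=0$. The first array describes the first marked step, and the second describes paths without marks. We have $\sum\mathsf a_\phi=\int\phi$, and $\mathsf a_{1_D}$ is the law of $(\xi,\tau)$.

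**Lemma 4.** *There is a constant $\gamma>0$ with the following property. For each array $\mathsf e\in\{\mathsf a_\phi,\mathsf h_\phi\}$, an algorithm of bounded expected cost returns $(w,\hat m,\hat\jmath)$ such that*

$$
\mathbb E\big[w\,1_{\{\hat m=m,\,\hat\jmath=j\}}\big]=\mathsf e(m,j),\qquad|w|\le Ce^{-2\gamma(|\hat m|+\hat\jmath)}. \tag{15}
$$

*In particular, $\mathbb Ee^{2\gamma(|\xi|+\tau)}\le C$.*

*Proof.* We first construct, for any $z$ and at bounded expected cost, a pair $(w,z')$ such that for bounded $\varphi$

$$
\mathbb E[w\varphi(z')]=\int r(z,y)\varphi(y)\,\mathrm dy,\qquad|w|\le e^{-4\gamma(1+|z'-z|)}. \tag{16}
$$

Split $r(z,\cdot)$ at distance $L\ge1$ from $z$. For the far part, draw $z'$ from $g_4(\cdot-z)$ and take

$$
w_{\rm far}=1_{\{|z'-z|>L\}}\,\hat r(z,z')/g_4(z'-z).
$$

Since $|w_{\rm far}|\le Ce^{-|z'-z|^2/16}$, we can fix $L$ so that $|w_{\rm far}|\le\frac\theta8e^{-|z'-z|}$.

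On the ball of radius $L$ around $z$ we have $r\ge c$, by (10) and (11). The normalized near part can therefore be sampled by rejection from the uniform law, using Lemma 1(i). As its weight we take an independent copy of $1-\theta-w_{\rm far}$. This is unbiased for the mass of the near part and is bounded by $1-7\theta/8$.

Choose the far part with probability $\theta/4$ and the near part otherwise, and divide the weight by the probability of the choice. In the first case $|w|\le\frac12e^{-|z'-z|}$. In the second, $|w|\le1-\theta/2$ and $|z'-z|\le L$. This gives (16) for a small $\gamma\le1/4$.

Now draw $\hat\jmath\ge0$ with probabilities proportional to $e^{-\gamma\hat\jmath}$, and $\ell\in\mathbb Z^d$ with probabilities proportional to $e^{-|\ell|_1}$. Suppose that $\hat\jmath\ge1$. Draw $z_0$ from $g_6$ with weight $\hat\phi(z_0)/g_6(z_0)$, which is bounded by $Ce^{-|z_0|}$. Apply (16) $\hat\jmath-1$ times, multiplying the weights. We reach a point $z$ with total weight at most $Ce^{-4\gamma(\hat\jmath+|z|)}$. Put $\hat m=\lfloor z\rfloor+\ell$. Multiply the weight by $\theta\nu(\ell)$ for $\mathsf a_\phi$, or by $\hat r(z,\hat m+v)$ for $\mathsf h_\phi$. If $\hat\jmath=0$, put $\hat m=\ell$ and take the weight $0$ or $\hat\phi(\ell+v)$, respectively.

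Finally, divide the weight by the probabilities of $\hat\jmath$ and $\ell$. The last factor inserted has Gaussian decay in $\ell$, so (15) holds. The expected cost is at most $C\,\mathbb E(1+\hat\jmath)\le C$. □

For $k\in\mathbb C^d$ with $|\operatorname{Im}k|\le\gamma$ and $s\in\mathbb C$ with $\operatorname{Re}s\ge0$, the *transform* of an array $\mathsf e$ is $\sum_{m,j}\mathsf e(m,j)e^{ik\cdot m-sj}$. Let $A_\phi$ and $H_\phi$ be the transforms of $\mathsf a_\phi$ and $\mathsf h_\phi$, and put

$$
F(k,s)=A_{1_D}(k,s)=\mathbb Ee^{ik\cdot\xi-s\tau},\qquad\delta=|s|+|k|^2.
$$

By Lemma 4, for each fixed $l\ge0$,

$$
\partial_s^lA_\phi,\ \partial_s^lH_\phi\in\mathcal E(1),\qquad1-F\in\mathcal E(\delta),\qquad A_\phi\in\mathcal E(|k|+|s|)\ \text{ if }\int\phi=0. \tag{17}
$$

For the first assertion, use the estimator $w(-\hat\jmath)^le^{ik\cdot\hat m-s\hat\jmath}$. For the third, use $w(e^{ik\cdot\hat m-s\hat\jmath}-1)$. For the second, use

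$$
w\big(1+ik\cdot\hat m-e^{ik\cdot\hat m-s\hat\jmath}\big).
$$

This is unbiased because $\mathbb E\xi=0$, and its modulus is at most $|w|e^{\gamma|\hat m|}(|k|^2|\hat m|^2+|s|\hat\jmath)\le C\delta$. Centring thus lets us estimate the small quantity $1-F$ at its own size, as the next lemma confirms.

**Lemma 5.** *There is a constant $K\ge1$ such that $\operatorname{Re}(1-F)>0$ and $|1-F|\ge c\delta$ whenever*

$$
k=\kappa+i\zeta,\quad s=\lambda+i\omega,\quad(\kappa,\omega)\in[-\pi,\pi]^{d+1},\quad|\zeta|\le\gamma,\quad K|\zeta|^2<\lambda\le2. \tag{18}
$$

*In this region, $(1-F)^{-1}\in\mathcal E(1/\delta)$.*

*Proof.* We have $\operatorname{Re}(1-F(\kappa,s))=\mathbb E[1-e^{-\lambda\tau}\cos(\kappa\cdot\xi-\omega\tau)]$, and the integrand is nonnegative. Keeping only the event $\tau=1$ gives

$$
\operatorname{Re}(1-F(\kappa,s))\ge\theta\Big(1-e^{-\lambda}\cos\omega\prod_{i=1}^d\cos^2\frac{\kappa_i}2\Big)\ge c_1(\lambda+|\kappa|^2+\omega^2).
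$$

Since $\mathbb E\xi=0$, the exponential moment in Lemma 4 gives $|\nabla_kF|\le C(|k|+|s|)$. By Young's inequality,

$$
|F(k,s)-F(\kappa,s)|\le C|\zeta|(|k|+|s|)\le\frac{c_1}2(\lambda+|\kappa|^2+\omega^2)+C|\zeta|^2 .
$$

For large $K$ we conclude that

$$
\operatorname{Re}(1-F(k,s))\ge\frac{c_1}4(\lambda+|\kappa|^2+\omega^2)\ge c(|k|^2+|s|^2).
$$

Taylor's formula gives $|1-F-s\,\mathbb E\tau|\le C(|k|^2+|s|^2)$. As $\mathbb E\tau\ge1$, it follows that $|s|\le C|1-F|$. Hence $|1-F|\ge c\delta$, and Lemma 1(ii) applies. □

The next proposition is the main step. Fourier inversion was used by Devroye [16] to generate long sums of independent variables in constant time when their characteristic function is known. Here the transform is unknown, and we estimate it without bias.

**Proposition 1.** *Under Assumption 1, there is a constant $a$ such that $q$ satisfies (6) for all $t>0$, with constants independent of $t$.*

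*Proof.* We may take $t>2$ and, by periodicity, $x\in D$. Write $t=t'+n$ with $t'\in[1,2)$ and $n\ge1$, so that $n\le t\le3n$. Write $y=m+v$ with $m\in\mathbb Z^d$ and $v\in D$. Let $\phi=q_{t'}(x,\cdot)$ and $\iota=0$, or let $\phi=\partial_{x_i}q_{t'}(x,\cdot)$ and $\iota=1$. In the second case $\int\phi=0$. We must estimate $\mathsf u_\phi(m,n):=(\phi q_n)(m+v)$, where $q_0$ is the identity.

Suppose first that $|m|>Ln$ for a large constant $L$. Use the Chapman–Kolmogorov formula with $n+1$ factors, the short-time estimators and a Gaussian bridge. This gives an unbiased estimator bounded by $C^{n+1}g_{2t}(y-x)$, at expected cost $C(n+1)$. Run it with probability $1/(n+1)$ and multiply the result by $n+1$; otherwise return zero. The expected cost is now bounded, and the estimator is bounded by

$$
(n+1)\,C^{n+1}e^{-|y-x|^2/(16t)}g_{4t}(y-x).
$$

Since $|y-x|\ge Ln/2$, we can fix $L$ so that this is at most $Ct^{-1/2}g_{4t}(y-x)$.

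Suppose now that $|m|\le Ln$. Decomposing at the first marked step gives $\mathsf u_\phi=\mathsf h_\phi+\mathsf a_\phi*\mathsf u_{1_D}$, with convolution in both variables. Iteration yields

$$
\mathsf u_\phi=\mathsf h_\phi+\sum_{l\ge0}\mathsf a_\phi*\mathsf a_{1_D}^{*l}*\mathsf h_{1_D}.
$$

In the region (18), Lemma 5 gives $F(i\zeta,\lambda)<1$. The transform of $\mathsf u_\phi$ therefore converges absolutely there, and equals

$$
G_\phi=H_\phi+\frac{A_\phi H_{1_D}}{1-F}. \tag{19}
$$

Let $J=d+2$. The derivative $\partial_s^JG_\phi$ is a finite sum of products of $s$-derivatives of $A_\phi$, $H_\phi$, $H_{1_D}$ and $F$, multiplied by $(1-F)^{-l}$ with $l\le J+1$. The term with $l=J+1$ contains $A_\phi$ undifferentiated. In (18) we have $\delta\le C$ and $|k|+|s|\le C\delta^{1/2}$. Thus (17) and Lemma 5 give

$$
\partial_s^JG_\phi\in\mathcal E\big(\delta^{-J-1+\iota/2}\big).
$$

For fixed $\zeta$ and $\lambda$ as in (18), Fourier inversion reads

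$$
\mathsf u_\phi(m,n)=\frac{n^{-J}}{(2\pi)^{d+1}}\int_{[-\pi,\pi]^{d+1}}e^{sn-ik\cdot m}\,(-\partial_s)^JG_\phi(k,s)\,\mathrm d\kappa\,\mathrm d\omega. \tag{20}
$$

Fix $\gamma_0>0$ with $\gamma_0\le1/(2K)$ and $\gamma_0L\le\min\{\gamma,K^{-1/2}\}$. Choose $\zeta=-\gamma_0m/n$ and $\lambda=1/n+K|\zeta|^2$. Then (18) holds, and

$$
|e^{sn-ik\cdot m}|=e^{\lambda n+\zeta\cdot m}\le e^{1-\gamma_0|m|^2/(2n)},\qquad n\delta\ge c(1+n|\omega|+n|\kappa|^2).
$$

Let $\varrho(\kappa,\omega)$ be the density of independent Cauchy variables, of scale $n^{-1/2}$ for each $\kappa_i$ and $n^{-1}$ for $\omega$. It satisfies

$$
\varrho(\kappa,\omega)\ge c\,n^{1+d/2}(1+n|\omega|+n|\kappa|^2)^{-d-2}.
$$

Since $J+1-\iota/2\ge d+2$, we get $n^{-J}\delta^{-J-1+\iota/2}\le Cn^{-(d+\iota)/2}\varrho$. Extend the integrand in (20) by zero outside the cube. Rule (5) then gives

$$
\mathsf u_\phi(m,n)\in\mathcal E\big(n^{-(d+\iota)/2}e^{-\gamma_0|m|^2/(2n)}\big).
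$$

As $|y-x|^2\le2|m|^2+2d$, this proves (6) with $a=\max\{4,1/\gamma_0\}$. □

**Corollary 1.** *Under Assumption 1, there are constants $a$, $C_1$ and $\beta_0$, independent of $\varepsilon$, such that $p_t^\varepsilon(x,y)$ has an unbiased estimator of bounded expected cost with*

$$
|\hat p^\varepsilon_t(x,y)|\le C_1g_{at}(y-x)\qquad\text{if }\sqrt t\,(1+\min\{|x|,|y|\})\le\beta_0. \tag{21}
$$

*For every $R>0$ there are $\beta_R\in(0,\beta_0]$ and $c_R>0$, independent of $\varepsilon$, such that*

$$
p^\varepsilon_t(x,y)\ge c_Rt^{-d/2}\qquad\text{if }|y-x|\le R\sqrt t\ \text{ and }\ \sqrt t\,(1+|x|)\le\beta_R. \tag{22}
$$

*Proof.* For $b=0$, the transition density of (3) is $\varepsilon^{-d}q_{t/\varepsilon^2}(x/\varepsilon,y/\varepsilon)$. Property (6) and the lower bound of Lemma 3 are invariant under this scaling. Apply Lemma 2(ii) with $b_0=\varepsilon^{-1}f(\cdot/\varepsilon)$, and rename $2a$ as $a$. Taking real parts makes the estimator real. □

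## 4 Exact simulation

For $|y-x|\le R\sqrt t$, Corollary 1 and Lemma 1(i) allow rejection sampling. Combining a density estimator, a local lower bound and a Bernoulli factory in this way goes back to [12]. In the tails, the density may be far smaller than the bound on its estimator. We reach the tails instead by two half steps, each biased towards large displacements. The bias lets us attempt these half steps so rarely that the recursion dies out.

Write $p=p^\varepsilon$ and define the weight

$$
w_t(x,y)=\exp\big(\min\{|y-x|,\tfrac14\}/\sqrt t\big).
$$

The triangle inequality gives $w_{t/2}(x,z)\,w_{t/2}(z,y)\ge w_t(x,y)^{\sqrt2}$. Fix $Z\ge1$, and then $R$, such that

$$
2C_1g_{at}(z)\,e^{|z|/\sqrt t}\le Zg_{2at}(z)\quad\text{for all }t,z,\qquad8Ze^{-(\sqrt2-1)R}\le1. \tag{23}
$$

Let $\beta\le\min\{\beta_R,1/(4R)\}$ be a constant, chosen in the proof below. Call $(t,x)$ *admissible* if $\sqrt t\,(1+|x|)\le\beta$. The following two procedures call each other.

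---

**Algorithm 1: Weighted step $\mathsf W(t,x)$**

**Data:** an admissible pair $(t,x)$.

1. With probability $7/8$ perform line 2 only. Otherwise go to line 3.
2. Draw $y\sim g_{2at}(\cdot-x)$. If $|y-x|\le R\sqrt t$, return $y$ with probability $\dfrac{8\,w_t(x,y)\,p_t(x,y)}{7Z\,g_{2at}(y-x)}$.
3. Set $z\leftarrow\mathsf W(t/2,x)$.
4. If $|z-x|\le1/4$, set $y\leftarrow\mathsf W(t/2,z)$. If then $|y-x|>R\sqrt t$, return $y$ with probability $\dfrac{8Z\,w_t(x,y)}{w_{t/2}(x,z)\,w_{t/2}(z,y)}$.
5. If $|z-x|>1/4$, continue with probability $8e^{-(\sqrt2-1)/(4\sqrt t)}$ and set $y\leftarrow\mathsf S(t/2,z)$. If then $|y-x|>R\sqrt t$, return $y$ with probability $w_t(x,y)\,e^{-1/(4\sqrt t)}$.

**Output:** the returned point, or *failure* if no point is returned or a call in line 3 or 4 fails.

---

**Algorithm 2: Exact sampler $\mathsf S(t,x)$**

**Data:** $t\in(0,T]$ and $x\in\mathbb R^d$.

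1. Set $h=\min\{t,\beta^2/(1+|x|)^2\}$.
2. Call $\mathsf W(h,x)$. If it returns a point $y$, keep it with probability $1/w_h(x,y)$. Repeat until a point is kept.
3. Set $(t,x)\leftarrow(t-h,y)$. If $t>0$, go to line 1.

**Output:** $x$.

---

**Theorem 1.** *Under Assumption 1, Algorithm 2 terminates almost surely and its output has density $p_t^\varepsilon(x,\cdot)$. For all $\varepsilon\in(0,1]$ and $0<t_1<\dots<t_N\le T$, applying it successively yields an exact sample of $(X^\varepsilon(t_1),\dots,X^\varepsilon(t_N))$ at expected cost at most*

$$
C(N+|x|^2),
$$

*where $C$ depends only on $d$, $\Lambda$ and $T$.*

*Proof. Step 1: the operations are well defined.* The probability in line 2 of Algorithm 1 is the product of $p_t/(C_1g_{at})$ and an explicit number, which is at most $4/7$ by (23). By (21), (22) and Lemma 1(i), this coin has bounded expected cost.

Since $R\sqrt t\le1/4$, we have $w_t(x,y)\ge e^R$ when $|y-x|>R\sqrt t$. The probability in line 4 is therefore at most $8Zw_t^{1-\sqrt2}\le1$. In line 5, the first probability is at most $8e^{-(\sqrt2-1)R}\le1$, and the second is at most one by the definition of $w_t$.

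The pair $(t/2,x)$ is admissible. So is $(t/2,z)$ in line 4, because $1+|z|\le\frac54(1+|x|)$. Thus every call to $\mathsf W$ has bounded expected cost if the calls it generates are excluded. We charge the bookkeeping in $\mathsf S$ to the calls that $\mathsf S$ makes.

*Step 2: one level of the recursion.* Say that a call to $\mathsf W(t,x)$ is *correct* if it terminates and the point it returns has the sub-probability density

$$
Z^{-1}w_t(x,y)\,p_t(x,y). \tag{24}
$$

By (21) and (23), this is at most $\frac12g_{2at}(y-x)$. In this step, suppose that all subsidiary calls to $\mathsf W$ are correct.

In Algorithm 2, each trial then succeeds with probability $1/Z$, and the point kept has density $p_h(x,\cdot)$. By the strong Markov property, the successive points are distributed as the values of $X^\varepsilon$ at the corresponding stopping times. The number of steps is at most $1+t\beta^{-2}\sup_{s\le t}(1+|X^\varepsilon(s)|)^2$. Hence the output has density $p_t(x,\cdot)$. By (13), the mean number of calls made by $\mathsf S(t,x)$ is at most

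$$
Z\big(1+C_2t\beta^{-2}(1+|x|)^2\big), \tag{25}
$$

where $C_2$ does not depend on $\beta$.

In Algorithm 1, line 2 produces (24) on $|y-x|\le R\sqrt t$. Multiplying the densities and probabilities in lines 1 and 3–5 shows that, in both branches, an accepted pair $(z,y)$ has density

$$
Z^{-1}w_t(x,y)\,p_{t/2}(x,z)\,p_{t/2}(z,y)\,1_{\{|y-x|>R\sqrt t\}}.
$$

Integration in $z$ gives (24) on $|y-x|>R\sqrt t$. The call is therefore correct.

The *children* of this call are the calls in lines 3 and 4, together with those issued by $\mathsf S$ in line 5. Admissibility implies $t\beta^{-2}(1+|z|)^2\le2+2|z-x|^2$, and the density of $z$ is at most $g_{at}(z-x)$. By (25), the mean number of children is at most

$$
\frac14+e^{-(\sqrt2-1)/(4\beta)}\int g_{at}(z-x)\,Z\big(1+2C_2+2C_2|z-x|^2\big)\,\mathrm dz. \tag{26}
$$

The integral is bounded independently of $\beta$, since $t\le1$. We fix $\beta$ so small that (26) is at most $1/2$.

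*Step 3: the full recursion.* For the analysis only, let $\mathsf W_n$ be the procedure in which calls of generation $n$ are answered by ideal draws from (24). By Step 2 and induction, all calls in $\mathsf W_n$ are correct. The mean number of calls of generation $j\le n$ is then at most $2^{-j}$.

Run $\mathsf W$ and $\mathsf W_n$ with the same randomness. They coincide unless a call of generation $n$ occurs, and this has probability at most $2^{-n}$. Letting $n\to\infty$ shows that $\mathsf W$ terminates almost surely and is correct. Its total number of calls has mean at most $\sum_j2^{-j}=2$, so its expected cost is bounded.

Step 2 now applies to the actual algorithm. Hence $\mathsf S(t,x)$ is exact and has expected cost at most $C(1+t(1+|x|)^2)$. Summing over the intervals $[t_{k-1},t_k]$ and using (13) concludes the proof. □

## 5 Sampling from the posterior

We return to the model (1) and the posterior (2).

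**Assumption 2.** The following objects do not depend on $\varepsilon$.

- The potentials $V_0$ and $V_1$ are $C^2$, $V_1$ is $\mathbb Z^d$-periodic, $|\nabla V_0(x)|\le\Lambda(1+|x|)$ and $|\nabla V_1|\le\Lambda$.
- The set $\Theta\subset(0,\infty)^2$ is compact.
- The prior and the law of $x_0$ can be sampled at unit cost, and $\mathbb E|x_0|^2<\infty$.
- Either the $\eta_k$ are i.i.d. with a bounded density $p_\eta$ that can be evaluated at unit cost, or they are all zero. The variables $x_0$, $W$ and $(\eta_k)$ are independent.

In this section, constants, including those stored by the algorithms, may also depend on these objects, on the observation times and on a bound for $|\mathbf y|$. They do not depend on $\varepsilon$ or $\vartheta$.

**Theorem 2.** *Under Assumption 2, each of the following can be generated at expected cost at most $C$, for all $\varepsilon\in(0,1]$:*

*(i) for any $\vartheta\in\Theta$, an unbiased estimator of $p^\varepsilon(\mathbf y\mid\vartheta)$ with values in $[c,C]$;*

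*(ii) an exact sample from $\mu^\varepsilon(\cdot\mid\mathbf y)$.*

*Proof.* After the time change of Section 2, Assumption 1 holds uniformly in $\vartheta$, and the time increments lie in a compact subset of $(0,\infty)$.

We first bound the likelihood from below. Apply the chaining argument preceding (10) to (22) with $R=1$. It gives $p^\varepsilon_t(x,y)\ge c$ for these increments $t$ and for $x,y$ in any fixed ball. In the integral defining the likelihood, restrict $x_0$ and each $\eta_k$ to a ball of probability at least $1/2$. We obtain $p^\varepsilon(\mathbf y\mid\vartheta)\ge c_0$ for a constant $c_0>0$.

Next we show that $p^\varepsilon(\mathbf y\mid\vartheta)\in\mathcal E(1)$. With noise, sample $x_0$, sample the states by Theorem 1, and return $\prod_kp_\eta(y_k-x^\varepsilon(t_k))$. Without noise, the likelihood is a product of transition densities, the first averaged over $x_0$. For each factor write

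$$
p^\varepsilon_t(x,y)=\mathbb E\,p^\varepsilon_h(X^\varepsilon(t-h),y),\qquad h=\min\{t/2,\ \beta_0^2/(1+|y|)^2\}.
$$

Sample $X^\varepsilon(t-h)$ by Theorem 1 and apply (21), which holds whatever this sample is. The resulting estimator is bounded by $Ch^{-d/2}\le C$ and has expected cost at most $C(1+|x|^2)$. Since $\mathbb E|x_0|^2<\infty$, the claim follows.

For (i), Lemma 1(i) provides a coin $B$ of parameter $(p^\varepsilon(\mathbf y\mid\vartheta)-c_0/2)/M$, where $M$ is a sufficiently large constant. Return $c_0/2+MB$.

For (ii), draw $\vartheta$ from the prior and accept it with probability $(c_0/2+MB)/(c_0/2+M)$. Given $\vartheta$, the overall acceptance probability is proportional to the likelihood and bounded below. The accepted value thus has law (2), and the mean number of proposals is bounded. □

**Remark 1.** The estimator in (i) can be used in the pseudo-marginal Metropolis–Hastings method [5], which then targets $\mu^\varepsilon$ with no discretization or modelling error. Since all bounds are uniform in $\varepsilon$, the proof also applies when $\varepsilon$ is a component of the unknown parameter.

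**Remark 2.** The constants in Theorem 2 may grow exponentially with $N$. For long noisy series, Theorem 1 can instead serve as the propagation step of a bootstrap particle filter. For noise-free data in a fixed ball, with time increments bounded above and below, construction (i) can be applied to each factor separately. Averaging $N$ copies per factor gives a positive unbiased likelihood estimator with relative second moment at most $(1+C/N)^N\le e^C$. Its expected cost is at most $CN^2$, with $C$ independent of both $N$ and $\varepsilon$.

## 6 Necessity of the centring condition

Without centring, the solution travels a distance $|\bar f|t/\varepsilon$, so a sampler must in effect determine $\bar f$ to accuracy $\varepsilon$. The next proof adapts Bakhvalov's lower bound for Monte Carlo integration (see [21]).

**Theorem 3.** *There are $c,\varepsilon_0>0$, depending only on $d$, with the following property. Let $\varepsilon\le\varepsilon_0$, $b=0$ and $x=0$. Suppose that, for every smooth periodic $f$ with $|f|\le1$, the output law of an algorithm is within total variation distance $1/10$ of the law of $X^\varepsilon(1)$. Then, for some such $f$, the algorithm evaluates $f$ at least $c\,\varepsilon^{-2}$ times on average.*

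*Proof.* Fix a smooth $\psi$ with compact support in $(0,1)$, with $0\le\psi\le1$ and $\int\psi=1/2$. Let $f(y)=h(y_1)e_1$, where $h$ is 1-periodic and

$$
h(u)=\sum_{j=1}^Ms_j\,\psi(Mu-j+1),\qquad0\le u\le1.
$$

The signs $s_j\in\{-1,1\}$ are i.i.d. with mean $\mu$. We compare the hypotheses $\mu=L\varepsilon$ and $\mu=-L\varepsilon$, where $L$ is a large constant and $\varepsilon_0=1/(2L)$.

The invariant density depends only on $y_1$ and satisfies $\pi'=h\pi-\bar f_1$. Hence $\|\pi'\|_{L^1}\le2$ and $\|\pi\|_\infty\le3$. Integration by parts gives

$$
\Big|\bar f_1-\frac\mu2\Big|=\Big|\int_0^1\Big(h-\frac\mu2\Big)\pi\Big|\le5\sup_{u\le1}\Big|\int_0^u\Big(h-\frac\mu2\Big)\Big|.
$$

By Kolmogorov's maximal inequality, the right-hand side tends to zero in probability as $M\to\infty$.

By (12), $\mathbb E|X^\varepsilon(1)-\bar f/\varepsilon|^2\le C$ for every $f$ under consideration. Choose first $L$ and then $M=M(\varepsilon)$ large. Under either hypothesis, the first coordinate of $X^\varepsilon(1)$ then has the sign of $\mu$ with probability at least $0.95$. For the output of the algorithm, this probability is at least $0.85$.

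Suppose that the algorithm makes at most $n$ evaluations on average for every $f$. Stop it if it requests more than $10n$. By Markov's inequality, we obtain a test that is correct with probability at least $3/4$ under each hypothesis. Each evaluation reveals at most one sign, so the test can be simulated from $\lfloor10n\rfloor$ i.i.d. signs. The two laws of these signs must then be at total variation distance at least $1/2$. Their relative entropy is at most $40nL^2\varepsilon^2$. Pinsker's inequality gives $n\ge1/(80L^2\varepsilon^2)$. □

## References

[1] A. Abdulle, G. Garegnani, and G. A. Pavliotis, *Bayesian parameter inference of multiscale diffusion processes*. Manuscript.

[2] A. Abdulle, G. Garegnani, G. A. Pavliotis, A. M. Stuart, and A. Zanoni, *Drift estimation of multiscale diffusions based on filtered data*, Found. Comput. Math., 23 (2023), pp. 33–84.

[3] A. Abdulle, G. A. Pavliotis, and U. Vaes, *Spectral methods for multiscale stochastic differential equations*, SIAM/ASA J. Uncertain. Quantif., 5 (2017), pp. 720–761.

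[4] P. Andersson and A. Kohatsu-Higa, *Unbiased simulation of stochastic differential equations using parametrix expansions*, Bernoulli, 23 (2017), pp. 2028–2057.

[5] C. Andrieu and G. O. Roberts, *The pseudo-marginal approach for efficient Monte Carlo computations*, Ann. Statist., 37 (2009), pp. 697–725.

[6] D. G. Aronson, *Bounds for the fundamental solution of a parabolic equation*, Bull. Amer. Math. Soc., 73 (1967), pp. 890–896.

[7] M. Avellaneda and F.-H. Lin, *Compactness methods in the theory of homogenization*, Comm. Pure Appl. Math., 40 (1987), pp. 803–847.

[8] V. Bally and A. Kohatsu-Higa, *A probabilistic interpretation of the parametrix method*, Ann. Appl. Probab., 25 (2015), pp. 3095–3138.

[9] A. Bensoussan, J.-L. Lions, and G. Papanicolaou, *Asymptotic Analysis for Periodic Structures*, North-Holland, Amsterdam, 1978.

[10] A. Beskos and G. O. Roberts, *Exact simulation of diffusions*, Ann. Appl. Probab., 15 (2005), pp. 2422–2444.

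[11] J. Blanchet, J. Jin, and H. Liu, *Exact simulation of multivariate diffusions and bridges*. arXiv:2610.11330, 2026.

[12] J. Blanchet and F. Zhang, *Exact simulation for multivariate Itô diffusions*, Adv. in Appl. Probab., 52 (2020), pp. 1003–1034.

[13] C.-E. Bréhier, *Uniform error bounds for numerical schemes applied to multiscale SDEs in a Wong–Zakai diffusion approximation regime*. arXiv:2208.00448, 2022.

[14] C.-E. Bréhier and S. Rakotonirina-Ricquebourg, *On asymptotic preserving schemes for a class of stochastic differential equations in averaging and diffusion approximation regimes*, Multiscale Model. Simul., 20 (2022), pp. 118–163.

[15] D. Calvetti, M. Dunlop, E. Somersalo, and A. Stuart, *Iterative updating of model error for Bayesian inversion*, Inverse Problems, 34 (2018), 025008.

[16] L. Devroye, *Generating sums in constant average time*, in Proceedings of the 1988 Winter Simulation Conference, 1988, pp. 425–431.

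[17] W. E, D. Liu, and E. Vanden-Eijnden, *Analysis of multiscale methods for stochastic differential equations*, Comm. Pure Appl. Math., 58 (2005), pp. 1544–1585.

[18] M. Huber, *Nearly optimal Bernoulli factories for linear functions*, Combin. Probab. Comput., 25 (2016), pp. 577–591.

[19] Ş. Nacu and Y. Peres, *Fast simulation of new coins from old*, Ann. Appl. Probab., 15 (2005), pp. 93–115.

[20] P. Ney and E. Nummelin, *Markov additive processes I. Eigenvalue properties and limit theorems*, Ann. Probab., 15 (1987), pp. 561–592.

[21] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, vol. 1349 of Lecture Notes in Math., Springer, Berlin, 1988.

[22] G. A. Pavliotis and A. M. Stuart, *Parameter estimation for multiscale diffusions*, J. Stat. Phys., 127 (2007), pp. 741–781.
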